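# Structural similarity testing below the noise level on multiple sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider declaring, with control of false discoveries, that an edge has the same partial correlation in several high-dimensional Gaussian graphical models, up to a stated tolerance. For one edge this is impossible when the tolerance is much smaller than a standard error. For a network with many edges we show that it is possible, and we find the exact limit. Our procedure controls the false discovery proportion uniformly over sparse, well-conditioned models, with no condition on the differences. At every distribution of the differences and every bounded tolerance, its power is asymptotically locally minimax among all valid procedures. If there are $N$ edges, at most a fraction $\eta$ of them change, and the level is $\alpha>\eta$, then the worst-case critical tolerance is $2\operatorname{artanh}\sqrt{\eta/\alpha}\,/\sqrt{\log N}$ standard errors. Above it almost all common edges are found, and below it every valid procedure has vanishing worst-case power. We also obtain the exact minimax power under false discovery rate control, and the optimal tolerance for nearly identical networks.

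*Keywords and phrases:* common substructure, deconvolution, equivalence testing, false discovery rate, Gaussian graphical model.

## 1. Introduction

When a gene network is observed under several conditions, one wants to know both which interactions change and which are conserved. For Gaussian graphical models (GGMs), the first question has methods with error control (Xia, Cai and Cai 2015; Liu 2017; Kim, Liu and Kolar 2021). The second has mainly been treated by penalized estimation (Hara and Washio 2013). Liu (2017) raised the problem of false discovery rate (FDR) control for the common edges and judged it too ambitious, and in extreme cases impossible. His hierarchical method instead reports edges whose differences went undetected. These may differ by order $\sqrt{\log p}$ standard errors without being counted as errors. We ask how strong a claim of equality the data can support.

Fix $K\ge2$ and put $q=K-1$. Under condition $k$ we observe $n_k$ independent vectors from $N(0,\Omega_k^{-1})$ in $\mathbb R^p$, and $n=\sum_kn_k$. Unknown means would cost one observation per condition. For a pair $e=(i,j)$, let $\rho_{e,k}=-\omega_{ij,k}/\sqrt{\omega_{ii,k}\omega_{jj,k}}$ and $\zeta_{e,k}=\operatorname{artanh}\rho_{e,k}$. Let $Q$ be a $q\times K$ matrix whose rows are orthonormal and orthogonal to $(\sqrt{n_k})_k$. Define
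$$\theta_e=Q(\sqrt{n_k}\,\zeta_{e,k})_k,\qquad\text{so that}\qquad |\theta_e|^2=\sum_kn_k(\zeta_{e,k}-\bar\zeta_e)^2,$$
where $\bar\zeta_e$ is the weighted mean. Thus $|\theta_e|$ measures the change in standard errors.

Call $e$ an *edge* if some $\rho_{e,k}\ne0$. For a tolerance $\epsilon\ge0$, let
$$\mathcal S_\epsilon=\{e:\ \rho_{e,k}\neq0\text{ for all }k,\ |\theta_e|\le\epsilon\}.$$
Then $\mathcal S_0$ is the common substructure of Liu (2017). For a reported set $\mathcal A$, put
$$\mathrm{FDP}=\frac{|\mathcal A\setminus\mathcal S_\epsilon|}{\max(1,|\mathcal A|)},\qquad \mathrm{power}=\mathsf E\,\frac{|\mathcal A\cap\mathcal S_0|}{\max(1,|\mathcal S_0|)}.$$
The *profile* $G$ of a model is the empirical distribution of $\theta_e$ over its edges. Its *overlap* is $\kappa=G\{0\}$.

Given $Z\sim N(\theta,I)$, a test of the null hypothesis $|\theta|>\epsilon$ has power at $\theta=0$ at most $O(\epsilon)$ above its level. So no single edge can be certified when $\epsilon\to0$. The FDP, however, depends on the profile, which can be learned in part. Our main result, Theorem 3.2, says that the usable information is the Fourier transform of the profile on a ball of radius $\sqrt{\log N}$, where $N$ is the number of edges. A procedure based on this information cannot be improved at any profile. Theorem 3.3 solves the resulting extremal problem when only $\kappa\ge1-\eta$ is assumed. For $\eta<\alpha$, the critical tolerance is
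$$\epsilon^*=\frac{2\operatorname{artanh}\sqrt{\eta/\alpha}}{\sqrt{\log N}}.\tag{1.1}$$
When $\log N\asymp\log p$, this is smaller than the tolerance of the hierarchical method by a factor of order $\log p$. It is attained under the sparsity condition $s=o(\sqrt n/(\log p)^{3/2})$ used there.

Equivalence testing of a single effect is classical; see Romano (2005) and, for minimax limits, Hait (2026). Hemerik (2025) treats many hypotheses by rejecting those whose statistics fall well inside the margin. Kania et al. (2025) study global tests with a tolerance. Sun and Cai (2007) and Nie and Wu (2023) find optimal multiple tests in two-group models. In our problem the null is composite, and its distribution cannot be estimated well enough to imitate such an oracle at every tolerance.

Fourier methods for null proportions and null locations appear in Jin (2008), Carpentier and Verzelen (2019) and Kotekal and Gao (2024). The closest result is that of Wang, Chai and Gao (2026). They find the order of the shortest adaptive confidence interval for the null location in a contaminated independent Gaussian sample. That order equals the order of (1.1), and of the term $\epsilon_1$ in Theorem 3.4. What is new here is the multiple testing problem, its exact constant and power, optimality at each profile, and validity for dependent non-Gaussian statistics whose number may far exceed $n$.

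We borrow three further ideas. Optimization over a confidence set of distributions follows Donoho (1988) and Ignatiadis and Wager (2022). Our extremal function is a radial form of the Chebyshev limit of van der Maas (1954). Chebyshev moment matching is used as in Wu and Yang (2019).

Section 2 gives the procedure, Section 3 the results, Section 4 a discussion and Section 5 the proofs. We write $B_x$ for the closed ball of radius $x$ about zero, which is empty if $x<0$. For a signed measure $\mu$, put $\mathcal F\mu(t)=\int e^{it'\theta}d\mu$ and $\|\mu\|_T=\int_{B_T}|\mathcal F\mu(t)|\,dt$. A function has *band* $T$ if its Fourier transform is supported in $B_T$. Constants $c,C>0$ may change from line to line.

## 2. Methodology

The inputs are a level $\alpha\in(0,1)$, a tolerance $\epsilon>0$, a bound $s\ge1$ on the degrees, and a slowly growing sequence $\ell$. Put
$$b=\ell^3s\log p/\sqrt n.$$

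### 2.1. Test statistics

Deconvolution at frequency $\sqrt{\log N}$ magnifies errors by $\sqrt N$, so asymptotic normality is not enough. We need statistics whose characteristic functions have small *relative* error.

Set aside $\lceil n_k/\ell\rceil$ observations from each condition as a pilot sample. From these compute the entrywise estimator of $\Omega_k$ of Ren et al. (2015), with their tuning constant $\delta=3$. Set to zero the off-diagonal entries of absolute value below $\ell\sqrt{\log p/n}$. Call the result $\tilde\Omega_k$, and its partial correlations $\tilde\rho_{e,k}$. The candidate set $\mathcal E$ consists of the pairs that are nonzero in some $\tilde\Omega_k$. Let $m=|\mathcal E|$.

Let $X_k$ be the matrix of the remaining $n_k'$ observations. Let $Y_{i,k}$ be the $i$th column of $X_k\tilde\Omega_k$ divided by $\sqrt{\tilde\omega_{ii,k}}$. For $e=(i,j)\in\mathcal E$, define
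$$\hat\zeta_{e,k}=2\operatorname{artanh}\tilde\rho_{e,k}+\log\frac{|Y_{i,k}+Y_{j,k}|}{|Y_{i,k}-Y_{j,k}|},\qquad Z_e=Q(\sqrt{n_k}\,\hat\zeta_{e,k})_k.\tag{2.1}$$
The bias correction is analogous to that of Janková and van de Geer (2015). Put $\Gamma=Q\operatorname{diag}(n_k/n_k')Q'$, $\sigma^2=\|\Gamma\|$ and $\psi(t)=e^{-t'\Gamma t/2}$. Note that $\Gamma=I+O(1/\ell)$.

### 2.2. Structural similarity estimation

Let $\mathcal G$ be the set of probability measures $H$ on $\mathbb R^q$ such that, for all $1\le T\le\sqrt{\log m}$,
$$\int_{B_T}\Big|\frac{\sum_{e\in\mathcal E}e^{it'Z_e}}{m\psi(t)}-\mathcal FH(t)\Big|dt\le\gamma(T):=T^{q+2}\big(\ell m^{-1/2}e^{\sigma^2T^2/2}+b^2\big).\tag{2.2}$$
Let $\Phi$ be the set of continuous $\phi:\mathbb R^q\to[0,1]$ with band $\ell$ and $\int\phi\le\ell^K$. We read $\phi(Z_e)$ as the probability of reporting $e$. With $\bar\phi=\phi*N(0,\Gamma)$, put
$$\hat L(\phi)=\frac1m\sum_{e\in\mathcal E}\phi(Z_e),\qquad \hat S(\phi)=\inf_{H\in\mathcal G}\int_{B_{\epsilon-b}}\bar\phi\,dH.$$
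These are the length of the list and a lower bound for its number of true discoveries, both divided by $m$. Call $\phi$ *feasible* if
$$\hat S(\phi)\ge(1-\alpha)\hat L(\phi)+1/\ell.\tag{2.3}$$

**Algorithm.**

1. Compute $\mathcal E$ and the statistics (2.1).
2. Choose a feasible $\phi_*\in\Phi$ for which $\bar\phi_*(0)$ is within $1/\ell$ of its supremum over feasible rules.
3. Put each $e\in\mathcal E$ in $\hat{\mathcal A}$ independently with probability $\phi_*(Z_e)$.

Nothing is reported if some $\tilde\Omega_k$ is not positive definite, if $\log m<\ell^2$, or if $\mathcal G$ is empty. Likewise $\hat{\mathcal A}$ is empty if no rule is feasible.

For the FDR criterion we also use a variant. Let $\hat\beta=\sup_{H\in\mathcal G}H(B_{\epsilon-b}^c)$. The set $\hat{\mathcal A}^\circ$ equals $\mathcal E$ with probability $\min(1,\alpha/\hat\beta)$ and is otherwise empty.

## 3. Theoretical results

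Fix $M>1$. Let $\mathcal U$ be the class of models in which every $\Omega_k$ has its eigenvalues in $[1/M,M]$ and at most $s$ nonzero off-diagonal entries per row. Say that $\ell\to\infty$ is *slow relative to* $x_n$ if $\ell^A=o(x_n)$ for every $A$. For example, $\log\log n$ is slow relative to every positive power of $\log n$.

**(C1).** We have $n_k\asymp n$, $p\to\infty$, $p\le n^r$ for some fixed $r$, and $\epsilon=O(1)$. Also $s\log p=o(\sqrt n)$, and $\ell$ is slow relative to $\sqrt n/(s\log p)$.

**Proposition 3.1.** *Assume (C1). There is an event, determined by the pilot sample and of probability tending to one uniformly over $\mathcal U$, on which the following hold conditionally on the pilot sample. Every candidate with $|\theta_e|\le\epsilon$ belongs to $\mathcal S_\epsilon$. There are constants $\tilde\theta_e$ with $|\tilde\theta_e-\theta_e|\le b$ such that*
$$|\mathsf Ee^{it'Z_e}-\psi(t)e^{it'\tilde\theta_e}|\le C\ell^{-1}b^2|t|^2\psi(t)\qquad\text{for }|t|^2\le2\log p.\tag{3.1}$$
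*For every $I\subseteq\mathcal E$ and every $t$,*
$$\mathsf{Var}\Big(\sum_{e\in I}e^{it'Z_e}\Big)\le Cm|t|^2.\tag{3.2}$$

### 3.1. FDR control results

A possibly randomized procedure is *honest at level $\alpha$* if $\sup_{\mathcal U}\mathsf P(\mathrm{FDP}>\alpha)\to0$. It *controls the FDR* if $\limsup_n\sup_{\mathcal U}\mathsf E\,\mathrm{FDP}\le\alpha$. Honesty implies FDR control.

**Theorem 3.1.** *Under (C1), $\hat{\mathcal A}$ is honest at level $\alpha$, and $\hat{\mathcal A}^\circ$ controls the FDR.*

No condition is placed on the number or the size of the edges or of their changes.

### 3.2. Power analysis

**(C2).** We have $N\to\infty$, $N\le p/2$, $\rho_*\to0$ and $\rho_*\sqrt{n/\log p}\to\infty$. The sequence $\ell$ is slow relative to $\log N$ and to $\rho_*\sqrt{n/\log p}$.

Let $\mathcal P(N,\eta)$ consist of the models in $\mathcal U$ with at least $N$ edges, overlap at least $1-\eta$, and $\max_k|\rho_{e,k}|\ge\rho_*$ for every edge. The restriction $N\le p/2$ is used only to bound the power of other procedures.

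Let $d(P,P')$ be $|\kappa-\kappa'|$ plus the $L^1$-Wasserstein distance between the images of the two profiles under $\theta\mapsto\theta/(1+|\theta|)$.

**Theorem 3.2** (optimality at every profile). *Assume (C1), (C2) and $s\le n^{1/2-c_0}$ for some $c_0>0$. Fix $\eta<1$, $0<\lambda<1$ and $\alpha'<\alpha$. There is $c>0$ with the following property. Let $P_n\in\mathcal P(N,\eta)$ be any sequence of models. Let $\mathcal A$ be any procedure that is honest at level $\alpha'$ and uses $\lfloor\lambda n_k\rfloor$ observations from condition $k$. Then*
$$\mathrm{power}(\hat{\mathcal A};P_n)\ \ge\ \inf_{P\in\mathcal P(N,1):\ d(P,P_n)\le N^{-c}}\mathrm{power}(\mathcal A;P)-o(1).$$

The competitor may be designed with knowledge of $P_n$, and $\lambda$ and $\alpha'/\alpha$ may be arbitrarily close to one. In this local minimax sense $\hat{\mathcal A}$ has asymptotic efficiency one. The remaining theorems evaluate its power.

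**Theorem 3.3** (the exact threshold). *Assume (C1), (C2), $b=o(\epsilon)$ and $\epsilon\sqrt{\log N}\to\tau\in(0,\infty)$. Fix $\eta\in(0,1)$ and put*
$$\beta=\min\{1,\ \eta\coth^2(\tau/2)\}.$$

*(i) If $\beta<\alpha$, then $\inf_{\mathcal P(N,\eta)}\mathrm{power}(\hat{\mathcal A})\to1$.*

*(ii) If $\beta>\alpha$, every procedure honest at level $\alpha$ has $\inf_{\mathcal P(N,\eta)}\mathrm{power}\to0$.*

*(iii) Every procedure that controls the FDR has*
$$\limsup_n\ \inf_{\mathcal P(N,\eta)}\mathrm{power}\le\min(1,\alpha/\beta),$$
*and $\hat{\mathcal A}^\circ$ attains this limit.*

The boundary $\beta=\alpha$ is (1.1), whatever the number of conditions.

The theorem also settles the problem for exactly common edges. Restrict $\mathcal U$ to models in which every nonzero $|\theta_e|$ exceeds $\epsilon$, so that $\mathcal S_\epsilon=\mathcal S_0$. The priors in the proof obey this restriction, and the theorem is unchanged. Hence, for $\eta<\alpha$, (1.1) is the smallest gap under which $\mathcal S_0$ can be recovered with FDR control and full power. Liu (2017) assumes a gap of order $\sqrt{\log p}$.

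The next result allows nearly identical networks and shows the role of sparsity.

**Theorem 3.4.** *Assume (C1) and (C2), and let $\eta=\eta_n\in[0,\alpha/2]$. Put*
$$\epsilon_1=\Big\{\frac{\eta+N^{-1/2}}{\log(e+N\eta^2)}\Big\}^{1/2},\qquad\epsilon_2=\frac{s\log p}{\sqrt n}.$$

*(i) If $\epsilon/(\epsilon_1+\epsilon_2)\to\infty$ and $\ell$ is slow relative to this ratio, then $\inf_{\mathcal P(N,\eta)}\mathrm{power}(\hat{\mathcal A})\to1$.*

*(ii) Every honest procedure has $\inf_{\mathcal P(N,\eta)}\mathrm{power}\to0$ if $\epsilon=o(\epsilon_1)$. The same holds if $\epsilon=o(\epsilon_2)$, $s\ge2$ and $Ns\le p^{1/2-c}$ for some $c>0$.*

Finally, we allow any positive overlap. For measurable $f:\mathbb R^q\to[0,1]$, put $h_f=f*N(0,I)$. Consider an oracle that knows $G$, observes Gaussian statistics, and controls the marginal FDR for *exact* equality. Its power is
$$\pi_\alpha(G)=\sup\Big\{h_f(0):\ \kappa h_f(0)\ge(1-\alpha)\int h_f\,dG\Big\}.$$

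**Theorem 3.5.** *Assume (C1), (C2) and $b=o(\epsilon)$. Fix $\eta<1$ and $\alpha'<\alpha$, and take any sequence of models in $\mathcal P(N,\eta)$. Then $\mathrm{power}(\hat{\mathcal A})\ge\pi_{\alpha'}(G)-o(1)$ in each of the following cases.*

*(i) $\epsilon\sqrt{\log N}\to\infty$.*

*(ii) $\epsilon(\log N)^{(K+1)/4}\to\infty$, and for a fixed $C_0$ we have $G(0<|\theta|\le x)\le C_0x^q$ for all $x\ge(\log N)^{-1/2}$.*

Case (ii) covers changes that are spread out like a bounded density. Neither exponent can be improved. For (i) this follows from Theorem 3.3. For (ii), apply Theorem 3.4(ii) with $\eta=C_0(\log N)^{-q/2}$.

## 4. Discussion

Our upper bounds use the graphical model only through the candidate set and Proposition 3.1. Inequalities (3.1) and (3.2) hold with $b=0$ for jointly Gaussian $Z_e\sim N(\theta_e,I)$ whose joint covariance has bounded norm. The procedure therefore also applies to large-scale equivalence testing of correlated means.

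The results are asymptotic, and convergence on the scale $\sqrt{\log N}$ will be slow. We have not studied finite-sample behavior or the computation of $\phi_*$. Power, but not validity, requires edge strengths that exceed $\sqrt{\log p/n}$ by a diverging factor. The neighborhoods in Theorem 3.2 leave the shape of the graph free, so knowledge of where the changes lie could still help. The exact constant in Theorem 3.4 when $\eta\to0$ is not determined here.

## 5. Proof

Two lemmas are stated and proved in Section 5.7. By Fourier inversion, a continuous integrable $g$ with band $T$ satisfies
$$\Big|\int g\,d\mu\Big|\le\|g\|_1\|\mu\|_T.\tag{5.1}$$
For a complex vector $w$ we have $2(\operatorname{Im}\sqrt{w'w})^2=|w'w|-\operatorname{Re}w'w$, and hence
$$|\operatorname{Im}\sqrt{w'w}|\le|\operatorname{Im}w|.\tag{5.2}$$

Fix an even Schwartz function $\chi$ with band 1 and $0\le\chi\le\chi(0)=1$. Put $\chi_\ell=\chi(\cdot/\ell)$. The functions $h_f$ and $\bar\phi$ are uniformly Lipschitz. For every measurable $f:\mathbb R^q\to[0,1]$ there is $\phi\in\Phi$ with
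$$\sup|\bar\phi-\chi_\ell h_f|=O(1/\ell).\tag{5.3}$$
To see this, convolve $f$ with the probability density proportional to $\chi(\ell\,\cdot/2)$ and multiply by $\chi_\ell$. That density convolved with $N(0,\Gamma)$ is within $O(1/\ell)$ of $N(0,I)$ in total variation, and $\chi_\ell$ is $O(1/\ell)$-Lipschitz.

### 5.1. Proof of Proposition 3.1

We use Theorem 3, equation (25), of Ren et al. (2015). With $n_0$ observations and $s\log p=o(n_0)$, their estimator has maximal entrywise error at most $C\max\{s\log p/n_0,\sqrt{\log p/n_0}\}$, with probability tending to one uniformly over our class. Here this error is $O(\sqrt{\ell\log p/n})$. Work on this event, and suppress the index $k$.

The matrix $E=\tilde\Omega-\Omega$ has at most $s+1$ nonzero entries per row. Each is bounded by $u=2\ell\sqrt{\log p/n}$, and $su\to0$. Every candidate has $|\zeta_{e,k}|\ge cu$ for some $k$. Since $u\sqrt n\to\infty$, the first assertion follows. Under (C2) the set $\mathcal E$ is exactly the edge set, for every model in $\mathcal P(N,\eta)$.

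*Centering.* The rows of $(Y_1,\dots,Y_p)$ are independent $N(0,V)$. Here $V$ is
$$\tilde\Omega\Omega^{-1}\tilde\Omega=\Omega+2E+E\Omega^{-1}E$$
rescaled by the diagonal of $\tilde\Omega$. Its eigenvalues are bounded above and below, and $V_{ii}=1+O(u)$. Put $v_\pm=V_{ii}+V_{jj}\pm2V_{ij}$, and regard $\zeta_e$ as a smooth function of three matrix entries. Then
$$\tfrac12\log(v_+/v_-)=\operatorname{artanh}\frac{2V_{ij}}{V_{ii}+V_{jj}}=-\zeta_e(\Omega+2E+E\Omega^{-1}E)+O(u^2).$$
The first-order terms cancel in
$$\zeta_e^\circ:=2\zeta_e(\Omega+E)+\tfrac12\log(v_+/v_-)=\zeta_e(\Omega)+O(su^2).$$
So $\tilde\theta_e=Q(\sqrt{n_k}\,\zeta_{e,k}^\circ)_k$ is within $b$ of $\theta_e$.

*Characteristic function.* We have $\hat\zeta_e-\zeta^\circ_e=\frac12\log(U_+/U_-)$, where $U_\pm=|Y_i\pm Y_j|^2/(2v_\pm)$ are gamma variables of shape $a=n_k'/2$. The underlying normal variables have correlation $z=(V_{ii}-V_{jj})/\sqrt{v_+v_-}=O(u)$.

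By Kibble (1941), the joint density of $(U_+,U_-)$ relative to the product of its marginals is $\sum_jz^{2j}L_j\otimes L_j$, with $L_j$ the orthonormal Laguerre polynomials. Rodrigues' formula gives
$$\mathsf E\,U^{iy}L_j(U)=\frac{\Gamma(a+iy)}{\Gamma(a)}\frac{(-iy)_j}{\sqrt{j!\,(a)_j}},$$
where $\Gamma(\cdot)$ is the gamma function and $(x)_j$ the rising factorial. By the product formula for $|\Gamma(a+iy)|$,
$$\mathsf E(U_+/U_-)^{iy}=\prod_{j\ge0}\Big(1+\frac{y^2}{(a+j)^2}\Big)^{-1}\ \sum_{j\ge0}\frac{|(iy)_j|^2}{j!\,(a)_j}z^{2j}.$$
Take $y=\sqrt{n_k}(Q't)_k/2$. The logarithm of the product is $-y^2/a+O((|t|^2+|t|^4)/n)$. The series begins $1+z^2y^2/a$, and the ratio of consecutive terms is at most $z^2(1+y^2/a)=o(1)$. Multiplying over $k$ gives $\psi(t)\{1+O(u^2|t|^2)\}$, which proves (3.1).

*Variance.* Let $F=\sum_{e\in I}e^{it'Z_e}$ and $A^\pm_{ij}=|Y_i\pm Y_j|^{-2}$. Let node $i$ have $d_i\le Ks$ neighbors in $I$. Then
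$$\nabla_{Y_i}F=\sum_{j\sim i}c_{ij}\{(A^+_{ij}+A^-_{ij})Y_j+(A^+_{ij}-A^-_{ij})Y_i\},\qquad|c_{ij}|\le\sqrt n\,|t|.$$
The operator norm of $(Y_j)_{j\sim i}$ and the length $|Y_i|$ are $O(\sqrt n)$ in $L^4$, and $A^\pm_{ij}$ is $O(1/n)$ in every fixed $L^h$. Also $A^+_{ij}-A^-_{ij}=-4A^+_{ij}A^-_{ij}Y_i'Y_j$ is $O((|V_{ij}|+n^{-1/2})/n)$ in $L^4$. Bound the first sum by the operator norm and the second by the Cauchy–Schwarz inequality. This gives
$$\mathsf E|\nabla_{Y_i}F|^2\le C|t|^2d_i\Big(1+\sum_jV_{ij}^2+d_i/n\Big)\le C|t|^2d_i.$$
Sum over $i$ and $k$. The Gaussian Poincaré inequality, whose constant is $\max_k\|V_k\|\le C$, gives (3.2). ∎

### 5.2. Proof of Theorem 3.1

Condition on a pilot sample as above, with $\log m\ge\ell^2$. Let $\tilde G$ be the empirical distribution of the $\tilde\theta_e$, and put $D(t)=m^{-1}\sum_e(e^{it'Z_e}-\mathsf Ee^{it'Z_e})$. By (3.2),
$$\mathsf E\int|D(t)|(1+|t|)^{-q-2}dt\le Cm^{-1/2}.$$
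With probability $1-O(1/\ell)$ the integral is at most $2^{-q-2}\ell m^{-1/2}$. Together with (3.1), this gives (2.2) for $H=\tilde G$ and all $T$. Thus $\mathsf P(\tilde G\in\mathcal G)\to1$.

Let $I\subseteq\mathcal E$ be determined by the pilot sample. By (5.1), (3.1) and (3.2),
$$\mathsf E\sup_{\phi\in\Phi}\frac1m\Big|\sum_{e\in I}\{\phi(Z_e)-\bar\phi(\tilde\theta_e)\}\Big|\le C\ell^{K+q+1}(m^{-1/2}+b^2)=o(1/\ell).\tag{5.4}$$
The randomization in Step 3 adds errors $O_{\mathsf P}(m^{-1/2})$ to these proportions. Take $I=\{e:|\tilde\theta_e|\le\epsilon-b\}\subseteq\mathcal S_\epsilon$. Whenever $\phi_*$ exists and $\tilde G\in\mathcal G$,
$$\frac{|\hat{\mathcal A}\cap\mathcal S_\epsilon|}m\ge\hat S(\phi_*)-o_{\mathsf P}(1/\ell)\ge(1-\alpha)\frac{|\hat{\mathcal A}|}m+\frac{1-o_{\mathsf P}(1)}\ell.$$
This proves honesty. When $\tilde G\in\mathcal G$ we also have $|\mathcal E\setminus\mathcal S_\epsilon|/m\le\hat\beta$, so $\hat{\mathcal A}^\circ$ controls the FDR. ∎

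We record three consequences for models in $\mathcal P(N,\eta)$ with $\eta$ bounded away from one.

- **(P1)** $\hat L(\phi)=\int\bar\phi\,dG+o_{\mathsf P}(1)$, uniformly over $\Phi$. This is (5.4) with $I=\mathcal E$.
- **(P2)** If $\phi$ is feasible with probability tending to one, then $\mathrm{power}(\hat{\mathcal A})\ge\bar\phi(0)-o(1)$. This follows from (5.4) with $I=\mathcal S_0$.
- **(P3)** If $\hat\beta\le\alpha-c$ with probability tending to one, then $\mathrm{power}(\hat{\mathcal A})\to1$. Indeed, $\phi=\chi_\ell$ has $\hat S(\phi)\ge1-\hat\beta-o(1)$ and $\hat L(\phi)\le1$, so (P2) applies.

### 5.3. Proof of Theorem 3.2

Let $G$ be the profile of $P_n$. Fix $\lambda<\lambda_1<\lambda_2<1$ and put $T=\sqrt{\lambda_2\log N}$. Since $N\le n^r$, both $b$ and $\gamma(T)$ are bounded by negative powers of $N$.

*Step 1: a deterministic uncertainty set.* Given $H\in\mathcal G$, move its mass in $B_\epsilon\setminus B_{\epsilon-b}$ radially outward by $b$. Moving mass a distance at most $b$ changes a probability measure by at most $CbT^{q+1}$ in $\|\cdot\|_T$. So when $\tilde G\in\mathcal G$, the moved measure lies in the convex set of probability measures
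$$\mathcal H=\{H:\ \|H-G\|_T\le N^{-c_1}\},$$
for a constant $c_1>0$. Therefore
$$\hat S(\phi)\ge\inf_{H\in\mathcal H}\int_{B_\epsilon}\bar\phi\,dH.\tag{5.5}$$

*Step 2: each $H\in\mathcal H$ gives two indistinguishable priors.* Let $R=N^{2c}$, with $c$ small, and put $\nu=\chi_\ell\cdot(H-G)$. By (5.1), $|\mathcal F\nu|\le\ell^KN^{-c_1}$ on $B_{T-1}$.

Take a real Schwartz function $\mathcal K$ whose Fourier transform equals one on $B_{\sqrt{\lambda_1}}$ and is compactly supported in the interior of $B_{\sqrt{\lambda_2}}$. Let $\mu$ be the convolution of $\nu$ with $(\log N)^{q/2}\mathcal K(\sqrt{\log N}\,\cdot)$. The density of $\mu$ is bounded by $CT^q\ell^KN^{-c_1}$. Since $\chi$ and $\mathcal K$ decay rapidly, $|\nu|$ and $|\mu|$ give $B_R^c$ mass $O(N^{-A})$ for every $A$. Hence $|\mu|(\mathbb R^q)\le1/R$ if $c$ is small.

With $\mu^\pm$ the positive and negative parts of $\mu$, define
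$$G_0=\frac{G+\mu^+}{z},\qquad G_1=\frac{(1-\chi_\ell)G+\chi_\ell H+\mu^-}{z},\qquad z=1+\mu^+(\mathbb R^q).$$
Both measures are nonnegative. Their difference $(\nu-\mu)/z$ has Fourier transform zero on $B_{\sqrt{\lambda_1\log N}}$. In particular both have mass one, and Lemma 5.2 applies.

Under its prior $\Pi_0$ we have $d(P,P_n)=O_{\mathsf P}(R^{-1}+N^{-1/(q+2)})$. The second term bounds the sampling error, as one sees by dividing the unit ball into cubes of side $N^{-1/(q+2)}$. So $d(P,P_n)\le N^{-c}$ with probability tending to one, for small $c$.

Let $\pi$ be the infimum in the theorem. The lemma gives $h=h_f$ with $h(0)\ge\pi-o(1)$ and
$$(1-\alpha')\int_{B_R\setminus B_\epsilon}h\,dG_1\le\alpha'\int_{B_\epsilon}h\,dG_1+o(1).$$
On $B_\epsilon$, the measure $G_1$ is within $o(1)$ of $\chi_\ell H$ in total variation. Elsewhere it dominates $\chi_\ell H/z$, which has mass $o(1)$ outside $B_R$. Take $\phi$ from (5.3). By (5.1), $|\int\bar\phi\,d(H-G)|\le\ell^KN^{-c_1}$. We obtain
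$$\bar\phi(0)\ge\pi-\delta_n,\qquad J(\phi,H):=\int_{B_\epsilon}\bar\phi\,dH-(1-\alpha')\int\bar\phi\,dG\ge-\delta_n,\tag{5.6}$$
with $\delta_n\to0$. The argument applies to every sequence $H\in\mathcal H$, so one sequence $\delta_n$ serves for all of them.

*Step 3: one rule for all $H$.* By Bernstein's inequality the members of $\Phi$ are $\ell$-Lipschitz. So $\Phi'=\{\phi\in\Phi:\bar\phi(0)\ge\pi-\delta_n\}$ is convex, and compact under locally uniform convergence. The function $J$ is affine in each argument and continuous in $\phi$. The minimax theorem (Fan 1953) and (5.6) give
$$\max_{\Phi'}\inf_{\mathcal H}J=\inf_{\mathcal H}\max_{\Phi'}J\ge-\delta_n.$$
Let $\phi$ attain the maximum. By passing to subsequences we may assume that $\pi$ is bounded away from zero, since otherwise there is nothing to prove. By (5.5) and (P1),
$$\hat S(\phi)-(1-\alpha)\hat L(\phi)\ge(\alpha-\alpha')\int\bar\phi\,dG-o_{\mathsf P}(1)\ge(\alpha-\alpha')(1-\eta)\pi-o_{\mathsf P}(1).$$
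Thus $\phi$ is feasible with probability tending to one, and (P2) completes the proof. ∎

### 5.4. Proof of Theorem 3.3

*Upper bounds.* Apply Lemma 5.1 with $\varrho=\epsilon-b$ and $T=(1-2\delta)\sqrt{\log N}$. Its remainder tends to zero, and $T\varrho\to(1-2\delta)\tau$. Since $\delta$ is arbitrary, $\hat\beta\le\beta+o_{\mathsf P}(1)$. This gives (i), by (P3), and the attainment in (iii).

*An interpolation formula.* Fix $0<\beta'<\beta$. Choose $\tau'>\tau$ such that $\eta':=\beta'\tanh^2(\tau'/2)<\eta$. For real $|t|\le1$, integrate
$$\frac{\cos(t\sqrt{z^2+\tau'^2})}{(z^2+\tau'^2)\sin z}$$
over squares about zero of half-side $\pi(j+\frac12)$. By (5.2) the numerator is at most $e^{|\operatorname{Im}z|}$ in modulus, so the integrals tend to zero as $j\to\infty$. The residues at $\pm i\tau'$ both equal $-1/(2\tau'\sinh\tau')$. Summing all residues gives
$$\sum_{j\in\mathbb Z}(-1)^jw_j\cos(tx_j)=1,\qquad x_j=\sqrt{\tau'^2+\pi^2j^2},\quad w_j=\frac{\tau'\sinh\tau'}{x_j^2}.\tag{5.7}$$
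The partial fraction expansion of $\coth$ gives $\sum_jw_j=\cosh\tau'$. With (5.7) at $t=0$, it follows that the even weights sum to $\cosh^2(\tau'/2)$ and the odd weights to $\sinh^2(\tau'/2)$.

*Lower bounds.* Put $T=c_2\sqrt{\log N}$ with $1<c_2<\tau'/\tau$. Let $H_+$ be the symmetric probability measure on the first coordinate axis with mass proportional to $w_j$ at $\pm x_j/T$, for even $j$. Define $H_-$ in the same way from odd $j$. Both are supported outside $B_\epsilon$ for large $n$, and both converge weakly to $\delta_0$.

By (5.7), the measure $\nu=\beta'H_+-\eta'H_--(\beta'-\eta')\delta_0$ has Fourier transform zero on $B_T$. Hence $\chi\nu$ has Fourier transform zero on $B_{T-1}$, and in particular total mass zero. Complete $\eta'\chi H_-$ and $\beta'\chi H_+$ to probability measures $G_0$ and $G_1$ by atoms at zero. Then $G_1-G_0=\chi\nu$, and Lemma 5.2 applies with $\lambda=1$.

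Its prior $\Pi_0$ gives $\mathcal P(N,\eta)$ probability tending to one, so the worst-case power is at most $h(0)+o(1)$. Moreover,
$$\int_{B_R\setminus B_\epsilon}h\,dG_1=\beta'h(0)+o(1),\qquad\int_{B_\epsilon}h\,dG_1=(1-\beta')h(0)+o(1).$$
Honesty therefore implies $(\beta'-\alpha)h(0)\le o(1)$, which proves (ii). FDR control implies $\beta'h(0)\le\alpha+o(1)$, and letting $\beta'\uparrow\beta$ proves (iii). ∎

### 5.5. Proof of Theorem 3.4

Put $\Lambda=\log(e+N\eta^2)$ and $\bar\eta=\max(\eta,N^{-1/2})$.

*Part (i).* Define $\tau_0\asymp\sqrt{\bar\eta}$ by $\bar\eta\coth^2(\tau_0/2)=3\alpha/4$. Apply Lemma 5.1 with $\varrho=\epsilon/2$ and $T=\max(1,\tau_0/\varrho)$. We have $T^2\le1+o(\Lambda)$ and $N^{-1/2}\asymp\bar\eta e^{-\Lambda/2}$. So the remainder is $O((\ell\epsilon_1^2+b^2)/\epsilon^2)=o(1)$. Hence $\hat\beta\le3\alpha/4+o_{\mathsf P}(1)$, and (P3) applies.

*Part (ii).* We construct two priors whose data distributions are within $o(1)$ in total variation. The first gives $\mathcal P(N,\eta)$ probability tending to one. Under the second, $\mathcal S_\epsilon$ is empty. An honest procedure then reports nothing, with probability tending to one, under both. We start from the base model of Section 5.7.

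Suppose first that $\epsilon=o(\epsilon_1)$. In condition 1, multiply the variance of the sum of each pair by $1+x_e/\sqrt{n_1}$. Then $|\theta_e|\asymp|x_e|$. So for a suitable $x_0=C\epsilon$, the inequality $|x_e|\ge x_0$ implies $|\theta_e|>\epsilon$.

The likelihood ratios of $x$ and $x'$ with respect to $0$ have inner product $(1-xx'/n_1)^{-n_1/2}$. Write $(1-z/n_1)^{-n_1/2}=\sum_jc_jz^j$. The $c_j$ are positive, and the sum is at most $e^z$ for $0\le z\le n_1/2$. Draw the $x_e$ independently from $F_0$ or from $F_1$, where $F_0\{0\}\ge1/2$. The chi-squared divergence for one pair is then at most
$$2\sum_jc_j\Big\{\int x^jd(F_1-F_0)\Big\}^2.\tag{5.8}$$
It suffices to make (5.8) of order $o(1/N)$. By passing to subsequences there are two cases.

If $N\eta^2$ is bounded, take $F_0=\delta_0$ and $F_1$ uniform on $\{\pm x_0\}$. Then (5.8) is $O(x_0^4)=o(1/N)$.

If $N\eta^2\to\infty$, let $D=\lceil\Lambda\rceil$. Let $v_0<\dots<v_D$ be the extreme points of the Chebyshev polynomial of degree $D$ on $[x_0^2,D/4]$. Lagrange interpolation gives $P(0)=\sum_j(-1)^jw_jP(v_j)$, with $w_j>0$, for all polynomials $P$ of degree at most $D$. Taking the Chebyshev polynomial shows that $\sum_jw_j=\cosh\tau$, where $\tau=2D\operatorname{artanh}(2x_0/\sqrt D)$. Note that $\tau^2=o(\eta)$.

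Divide mass $w_j/\cosh^2(\tau/2)$ equally between $\pm\sqrt{v_j}$. Let $F_1$ consist of these masses for even $j$. Let $F_0$ consist of those for odd $j$, with the remaining mass at zero. Both are probability measures, and $F_0(x\ne0)=\tanh^2(\tau/2)=o(\eta)$.

Their moments agree up to order $2D$. Their common second moment is at most $\eta D/4$, so for $j>2D$ the $j$th moments differ by at most $2\eta(D/4)^{j/2}$. Hence (5.8) is at most $8\eta^216^{-D}e^D=o(1/N)$.

Suppose now that $\epsilon=o(\epsilon_2)$. We adapt the construction of Ren et al. (2015). The first prior is the base model itself. For the second, give each pair its own pool of $p'\asymp p/N$ isolated nodes. In condition 1, let the sum of the pair have correlation $v$ with each node of a uniformly chosen $(s-1)$-subset of its pool, where $2n_1v^2=c\log p$.

The resulting models lie in $\mathcal U$, and their new edges are absent from condition 2. The conditional variance of each sum is multiplied by $1-(s-1)v^2$, so each pair has $|\theta_e|\asymp\epsilon_2$. Thus $\mathcal S_\epsilon$ is empty. Let $O$ be the size of the intersection of two independent subsets. Comparing its hypergeometric law with the binomial, one plus the total chi-squared divergence is
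$$\{\mathsf E(1-v^2O)^{-n_1}\}^N\le\{\mathsf E\,p^{cO}\}^N\le\exp(Ns^2p^c/p')\to1.\qquad∎$$

### 5.6. Proof of Theorem 3.5

We first find $\varrho\to0$ with $\varrho\le\epsilon/2$ such that
$$\inf_{H\in\mathcal G}H(B_\varrho)\ge\kappa-o_{\mathsf P}(1).\tag{5.9}$$

In case (i), choose such a $\varrho$ with $b=o(\varrho)$ and $\varrho\sqrt{\log N}\to\infty$. Apply Lemma 5.1 with $T=\tau/\varrho$ for fixed $\tau$, and then let $\tau\to\infty$.

In case (ii) we may assume, by case (i), that $\epsilon\sqrt{\log N}$ is bounded. Take $\varrho=\epsilon/2$, $\delta=1/2$ and $T=\sqrt{\log N}/2$. Then $Tb\to0$. Summing over dyadic shells gives $\eta_T\le CT^{-q}$. So the loss in Lemma 5.1 is $O(T^{-q-2}\epsilon^{-2})+o(1)=o(1)$.

Now take $f$ within $o(1)$ of the supremum defining $\pi_{\alpha'}(G)$, and take $\phi$ from (5.3). By (5.9) and (P1),
$$\hat S(\phi)\ge\kappa h_f(0)-o_{\mathsf P}(1),\qquad \hat L(\phi)\le\frac{\kappa h_f(0)}{1-\alpha'}+o_{\mathsf P}(1).$$
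Along any subsequence on which $h_f(0)$ is bounded away from zero, $\phi$ is feasible with probability tending to one. Apply (P2). ∎

### 5.7. Technical lemmas

**Lemma 5.1.** *Assume (C1) and (C2), and fix $\delta\in(0,1)$. Let $1\le T\le\sqrt{\log N}/(1+\delta)$ and $\varrho>0$, with $T\varrho$ bounded. Take a model in $\mathcal P(N,\eta)$, and put $\eta_T=m^{-1}\sum_{e\in\mathcal E\setminus\mathcal S_0}\chi(\delta T\tilde\theta_e)$. On the event of Proposition 3.1, if $\tilde G\in\mathcal G$, then every $H\in\mathcal G$ satisfies*
$$H(B_\varrho)\ge\kappa-\frac{\eta_T}{\sinh^2(T\varrho/2)}-\frac C{\varrho^2}\Big\{\ell N^{-1/2}e^{\sigma^2(1+\delta)^2T^2/2}+b^2\Big\}.$$
*Since $\eta_T\le1-\kappa\le\eta$, the first two terms together are at least $1-\eta\coth^2(T\varrho/2)$.*

*Proof.* Put $\tau=T\varrho$ and
$$g(x)=\chi(\delta x)\,\frac{\cos\sqrt{|x|^2-\tau^2}-1}{\cosh\tau-1}.$$
The cosine extends to an entire function of $x$, bounded by $e^{\tau+|\operatorname{Im}x|}$ by (5.2). By the Paley–Wiener–Schwartz theorem, $g$ has band $1+\delta$. Directly from the formula,
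$$g(0)=1,\qquad-\frac{\chi(\delta x)}{\sinh^2(\tau/2)}\le g(x)\le1\{|x|\le\tau\},\qquad\|g\|_1\le C/\tau^2.$$
By Fourier inversion the second derivatives of $g$ are $O(\tau^{-2})$. Since $g$ is even, $g(T\tilde\theta_e)\ge1-Cb^2/\varrho^2$ for $e\in\mathcal S_0$. By (5.1) and (2.2),
$$H(B_\varrho)\ge\int g(T\theta)\,dH\ge\int g(T\theta)\,d\tilde G-2T^{-q}\|g\|_1\,\gamma((1+\delta)T).$$
Substituting the preceding bounds and using $m\ge N$ proves the lemma. ∎

The *base model* has $N$ disjoint independent pairs of nodes, and all other nodes are independent standard normal. In every condition, the variables $(X_i\pm X_j)/\sqrt2$ of a pair are independent with log-variances $\pm\frac12\log M$. It belongs to $\mathcal P(N,0)$ for large $n$.

**Lemma 5.2.** *Assume (C1) and (C2). Fix $0<\lambda\le1$ and $\lambda_1>\lambda$, and let $R=N^c$ with $c>0$ sufficiently small. Let $G_0,G_1$ be probability measures, depending on $n$, such that*
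$$\liminf G_0\{0\}>0,\qquad\mathcal FG_0=\mathcal FG_1\text{ on }B_{\sqrt{\lambda_1\log N}},\qquad|G_0-G_1|(B_R^c)=o(1/N).$$
*There is a prior $\Pi_0$ on models in $\mathcal P(N,1)$ with exactly $N$ edges, under which the $\theta_e$ are independent with a common law within $1/R$, in total variation, of the radial projection of $G_0$ onto $B_R$. For every procedure using $\lfloor\lambda n_k\rfloor$ observations from condition $k$, there is $h=h_f$ such that its average power under $\Pi_0$ is $h(0)+o(1)$, and the following hold.*

*(a) If the procedure is honest at level $\alpha$, then $(1-\alpha)\int_{B_R\setminus B_\epsilon}h\,dG_1\le\alpha\int_{B_\epsilon}h\,dG_1+o(1)$.*

*(b) If it controls the FDR, then $\int_{B_R\setminus B_\epsilon}h\,dG_1\le\alpha+o(1)$.*

*Proof. Step 1: a location experiment.* Put $a_k=\lfloor\lambda n_k\rfloor/2$. Given $y\in\mathbb R^{2K}$, perturb a pair of the base model by adding $y_k/\sqrt{a_k}$ and $y_{K+k}/\sqrt{a_k}$ to its two log-variances in condition $k$. For $|y|\le3R$ and small $c$ we have $|y|=o(\sqrt n)$, so the model stays in $\mathcal P(N,1)$.

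The normalized logarithms of the $2K$ sums of squares of the pair are sufficient. They have the form $W=y+\xi$. The coordinates of $\xi$ are independent, each distributed as $\sqrt a\log(U/a)$ with $U$ gamma of shape $a=a_k$. By Stirling's formula and Scheffé's lemma, $\xi$ converges to $N(0,I)$ in total variation. Also $\mathsf Ee^{\pm\xi_j}=O(1)$.

The change $\theta(y)$ of the pair is linear in $y$. Define a linear map $S:\mathbb R^q\to\mathbb R^{2K}$ by
$$(S\theta)_k=-(S\theta)_{K+k}=\sqrt{a_k/n_k}\,(Q'\theta)_k.$$
Then $\theta(S\theta)=\theta$ and $\|S\|^2\le\lambda$.

Under $\Pi_j$, $j=0,1$, the pairs are independent. With probability $1-1/R$ we take $y=S\theta$, where $\theta$ is drawn from $G_j$ and projected onto $B_R$. With probability $1/R$ we take $y$ uniform on $\{|y|\le3R,\ |\theta(y)|>1\}$. Let $p_j$ be the resulting density of $W$. The uniform component ensures that $p_0(w)\ge C^{-1}R^{-2K-1}$ for $|w|\le2R$.

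*Step 2: the priors are indistinguishable.* The squared modulus of the characteristic function of one coordinate of $\xi$ is
$$\prod_{j\ge0}\Big(1+\frac{at^2}{(a+j)^2}\Big)^{-1}\le\min\Big\{\exp\Big(-\frac{t^2}{1+t^2/a}\Big),\ \Big(1+\frac{t^2}{4a}\Big)^{-a}\Big\},$$
and it decreases in $|t|$. Let $\Psi$ be the characteristic function of $\xi$, and put $T_1^2=(\lambda_1/\lambda)\log N$. The first bound gives $|\Psi(t)|^2\le e^{-T_1^2+o(1)}$ for $|t|\ge T_1$. The second gives $\int|\Psi|^{2\delta}=O(1)$ for each fixed $\delta>0$.

Let $\Delta$ be the convolution of the density of $\xi$ with the image of $G_1-G_0$ under $S$. Its Fourier transform is $\Psi(t)\mathcal F(G_1-G_0)(S't)$, which vanishes for $|t|\le T_1$. Plancherel's identity, with $\delta$ small, gives
$$\|\Delta\|_2^2\le Ce^{-(1-\delta)T_1^2}\le CN^{-1-c'},$$
where $c'>0$ does not depend on $c$.

Because of the projection, $p_1-p_0$ differs from $(1-1/R)\Delta$, but only by $o(1/N)$ in $L^1$. Outside $\{|w|\le2R\}$, its $L^1$ norm is at most $2\mathsf P(|\xi|>R)=o(1/N)$. Hence the squared Hellinger distance between $p_0$ and $p_1$ is at most
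$$\int\min\Big\{|p_1-p_0|,\frac{(p_1-p_0)^2}{p_0}\Big\}\le CR^{2K+1}N^{-1-c'}+o(1/N)=o(1/N)$$
for small $c$. The $N$-fold products are therefore within $o(1)$ in total variation.

*Step 3: reduction to one function.* By sufficiency, the procedure $\mathcal A$ may be taken to be a randomized function of $(W_e)$. Define
$$f_j(w)=\frac1N\sum_e\mathsf P_{\Pi_j}(e\in\mathcal A\mid W_e=w),$$
where the sum is over the $N$ pairs. The other pairs are independent of pair $e$, so Step 2 gives $\sup|f_0-f_1|=o(1)$.

Put $f(z)=\mathsf Ef_1(Sz+(I-SS')^{1/2}\xi')$ with $\xi'\sim N(0,I_{2K})$, and let $h=h_f$. Since $\xi$ is nearly Gaussian,
$$\mathsf Ef_j(S\theta+\xi)=h(\theta)+o(1),$$
uniformly in $\theta$ and for $j=0,1$.

Under $\Pi_0$ we have $|\mathcal S_0|/N=G_0\{0\}+o_{\mathsf P}(1)$ and $\mathsf E|\mathcal A\cap\mathcal S_0|/N=G_0\{0\}h(0)+o(1)$. This gives the statement about power.

Under $\Pi_1$, let $N_+$ and $N_-$ count the true and false discoveries among the $N$ pairs. There are no other true discoveries. Then
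$$\frac{\mathsf EN_+}N=\int_{B_\epsilon}h\,dG_1+o(1),\qquad\frac{\mathsf EN_-}N\ge\int_{B_R\setminus B_\epsilon}h\,dG_1-o(1).$$
Honesty gives $(1-\alpha)N_-\le\alpha N_+$ with probability tending to one, which proves (a). Part (b) follows from $\mathrm{FDP}\ge N_-/N$. ∎
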